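# Sharp Noise Floors for Delayed Adaptive Stepsizes with Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Liu, Lin and Xia bounded the optimality gap of a clipped Adam-type method with gradient tracking by $O(1/T+\sigma^2)$. On one machine, the $\sigma^2$ term can be removed by delaying the adaptive stepsize by one iteration and applying it before the momentum average. We determine how much this repair achieves over a network, for any delay $D\ge1$. We assume bounded stochastic gradients, independent samples, symmetric weights with positive diagonal, fixed decay rates and distinct clipping thresholds. The noise floor is the worst-case ratio of the attainable gap to $\sigma^2$. On each network with at least two nodes it is $\Theta(\rho^{2D-2})$, where $\rho$ is the mixing rate and the constants depend on the network. It therefore vanishes only for exact averaging with $D\ge2$. Over networks with positive semidefinite weights the worst floor is $\Theta(1/D)$ for every $n\ge3$. On the lazy ring with $n$ nodes it is $\Theta(D^{-3/2})$ for $D\le n^2$. All lower bounds use identical convex scalar costs.

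## I. Introduction

Gradient tracking (GT) lets every node of a network estimate the global gradient from local exchanges [1], [2]. Carnevale et al. [3] fed this estimate into Adam [4]. Han et al. [5] studied a clipped version for stochastic non-convex problems and proved that its optimality gap is $O(1/T+\sigma^2)$. This has the same form as the centralized bound of Zaheer et al. [6]. In both bounds, the variance term remains when the stepsize tends to zero.

On one machine, the cause and the remedy are well understood. Adam multiplies a stochastic gradient by a stepsize computed from that same gradient, and the resulting bias can prevent convergence [7]. The two factors can be decorrelated by computing the stepsize from earlier samples, as in delayed AdaGrad [8], AdaShift [9] and ACProp [10]. ADOPT [11] combines a one-step delay with normalization before the momentum average, and attains $O(T^{-1/2})$ for every second-moment decay rate. The same repair is thus the natural way to try to improve [5].

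Known distributed results do not say whether it works. The counterexample of Chen et al. [12] for decentralized Adam relies on heterogeneous costs, which GT is designed to handle. For non-adaptive GT, the effect of the spectrum on the noise is analyzed in [13], and sharply in [14], but these noise terms vanish with the stepsize. The stochastic lower bounds for Adam in [7] and [15] concern a stepsize that uses the current sample. To our knowledge, no lower bound was known for delayed stepsizes combined with GT.

We show that GT restores the correlation that the delay is meant to remove. The contributions are the following. Throughout, the weights are symmetric with positive diagonal, and the decay rates and the clipping thresholds $v_{\min}<v_{\max}$ are fixed.

- **(a)** With bounded stochastic gradients and independent samples, a delay $D$ reduces the variance term to a constant multiple of $E_D(A)\sigma^2$. Here $E_D(A)$ is an explicit average over the spectrum of the weight matrix $A$ (Theorem 1).
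- **(b)** On each network with $n\ge2$, the floor has exact order $\rho^{2D-2}$ as a function of $D$. No finite delay removes it unless one communication round computes the exact average. Even then, a one-step delay fails (Theorem 2).
- **(c)** For lazy complete graphs and lazy rings with $n\ge3$, the bound in (a) is tight uniformly in the network and the delay. This gives the orders $1/D$ and $D^{-3/2}$ (Theorems 3 and 4). These are worst cases over the noise level. For large $n$, Theorem 5 gives a lower bound with absolute constants at any prescribed noise level in a range set by the thresholds.

Rare large gradients, which drive our examples, go back to [7]. Placing a constant-gradient problem on the linear part of a smooth cost is also a known device; see [15]. The stationary drift used below is a network version of the Adam vector field of [16].

**Notations.** We write $\mathbf 1$ for the all-ones vector, $e_j$ for a coordinate vector and $J=\mathbf 1\mathbf 1^\top/n$. Local vectors are stacked as the rows of an $n\times d$ matrix, and a bar denotes their average. For stacked variables, $\langle X,Y\rangle=\frac1n\sum_iX_i^\top Y_i$ and $|X|^2=\langle X,X\rangle$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We set $0^0=1$.

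## II. Problem Formulation

The nodes minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. At iteration $t$, node $i$ holds $x_{t,i}$ and evaluates $g_{t,i}=\nabla F_i(x_{t,i},\xi_{t,i})$. Its noise is $\eta_{t,i}=g_{t,i}-\nabla f_i(x_{t,i})$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*>-\infty$.

**Assumption 2.** The samples $\xi_{t,i}$ are independent over $t$ and $i$. At every point $x$, the stochastic gradient of node $i$ has mean $\nabla f_i(x)$, variance at most $\sigma^2$ and norm at most $G$.

**Assumption 3.** The matrix $A$ is symmetric and doubly stochastic, has a positive diagonal, and satisfies $\rho:=\|A-J\|<1$.

**Remark 1.** These assumptions imply those of [5], so every example below belongs to the problem class considered there. Assumption 3 holds for lazy Metropolis weights on any connected graph.

As in [5], performance is measured by the averaged optimality gap

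$$\mathcal G(\alpha,T)=\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac1n\sum_{i=1}^n\|x_{t,i}-\bar x_t\|^2\Big],$$

where $\alpha$ is the base stepsize.

## III. Algorithm Design

Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $0<v_{\min}<v_{\max}$. Put $\kappa=\sqrt{v_{\max}/v_{\min}}$, and let $\operatorname{Clip}$ project each coordinate onto $[v_{\min},v_{\max}]$.

**Algorithm 1** (adaptive GT with delay $D\ge1$). Start from $x_{1,i}=x_1$, $s_{1,i}=g_{1,i}$ and $m_{1,i}=0$, with $v_{t,i}=v_{\min}\mathbf 1$ for $t\le1$. For $t\ge1$, set $H_{t,i}=\operatorname{diag}(v_{t+1-D,i})^{-1/2}$ and update

$$
\begin{aligned}
v_{t+1,i}&=\operatorname{Clip}\big(\beta_2v_{t,i}+(1-\beta_2)s_{t,i}\odot s_{t,i}\big),\\
m_{t+1,i}&=\beta_1m_{t,i}+(1-\beta_1)H_{t,i}s_{t,i},\\
x_{t+1,i}&=\textstyle\sum_jA_{ij}x_{t,j}-\alpha m_{t+1,i},\\
s_{t+1,i}&=\textstyle\sum_jA_{ij}s_{t,j}+g_{t+1,i}-g_{t,i}.
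\end{aligned}\tag{1}
$$

The recursions for $s$ and $v$ are those of [5]. The delay and the position of $H_{t,i}$ inside the momentum average follow [9], [11]. The matrix $H_{t,i}$ depends only on samples drawn up to time $t-D$.

We define the *noise floor* by

$$\Phi_D(A)=\sup\ \inf_{0<\alpha\le1,\ T\ge1}\frac{\mathcal G(\alpha,T)}{\sigma^2}.$$

The supremum is over all starting points and all problems satisfying Assumptions 1 and 2 for some $L,G,\sigma>0$. Thus $\alpha$ and $T$ may be tuned to the problem.

Unrolling the tracker gives

$$s_t=\sum_{k=0}^{t-1}R_kg_{t-k},\qquad R_0=I,\qquad R_k=A^k-A^{k-1}\quad(k\ge1).\tag{2}$$

For $k\ge1$ we have $R_k\mathbf 1=0$ and $\|R_k\|\le2\rho^{k-1}$. Let $1=\lambda_1,\lambda_2,\dots,\lambda_n$ be the eigenvalues of $A$. The part of the response that outlasts the delay has energy

$$E_D(A)=\frac1n\sum_{k\ge D}\|R_k\|_F^2=\frac1n\sum_{q=2}^n\lambda_q^{2D-2}\,\frac{1-\lambda_q}{1+\lambda_q}.\tag{3}$$

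**Remark 2.** By (2), a large sample enters the tracker of its own node in full. Over later iterations, that node subtracts most of it while the other nodes add their shares. With a delay, the sample itself is taken at the old stepsize, but part of the subtraction is taken at the reduced one. The sample is therefore overweighted. In [7], by contrast, rare large samples are underweighted.

## IV. Convergence Analysis

We start with a descent inequality. Let $\check x_t=\bar x_t-\frac{\alpha\beta_1}{1-\beta_1}\bar m_t$. Let $a_t$ be the stack of $n$ copies of $\nabla f(\bar x_t)$, and put $y_t=\sum_{k=D}^{t-1}R_k\eta_{t-k}$.

**Lemma 1** (Descent). Under Assumptions 1–3 and for $\alpha\le1$, we have $\bar y_t=0$ and $\mathbb E|y_t|^2\le E_D(A)\sigma^2$. Moreover, $\frac1n\sum_i\|x_{t,i}-\bar x_t\|^2\le C\alpha^2$ and

$$\mathbb Ef(\check x_{t+1})\le\mathbb Ef(\check x_t)-\alpha\,\mathbb E\langle a_t,H_t(a_t+y_t)\rangle+C\alpha(\alpha+\rho^{t-1}).$$

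The constant $C$ depends only on $L,G,\rho,\beta_1,v_{\min},v_{\max}$.

*Proof.* See Appendix B. ∎

The lower bounds use a scalar stationary model. Let $(\eta_t)_{t\in\mathbb Z}$ be i.i.d. vectors in $\mathbb R^n$ whose entries are independent, bounded and centered, with variances at most $\sigma^2$. For a slope $\mu\in\mathbb R$, put

$$s_t=\mu\mathbf 1+\eta_t+z_t,\qquad z_t=\sum_{k\ge1}R_k\eta_{t-k}.$$

The recursion for $v$ is a $\beta_2$-contraction of $[v_{\min},v_{\max}]$, so these inputs determine a unique solution on $\mathbb Z$. With $h_i=v_{1,i}^{-1/2}$, define the *drift*

$$b=\frac1n\sum_i\mathbb E[h_is_{D,i}]=\frac1n\sum_i\mathbb E\big[h_i\big(\mu+[A^{D-1}z_1]_i\big)\big].\tag{4}$$

The second equality holds because $h_i$ depends only on the noise up to time $0$.

**Lemma 2** (Uphill drift). Suppose Assumption 3 holds and $\mu b<0$. For every $\delta>0$ there is a scalar problem satisfying Assumptions 1 and 2, with identical convex costs, that has the following property. With probability at least $1-\delta$, for all $\alpha\in(0,1]$ we have $|f'(\bar x_t)|=|\mu|$ for every $t$, and $f(\bar x_t)\to\infty$. In particular, $\Phi_D(A)\ge\mu^2/\sigma^2$.

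*Proof.* See Appendix C-I. ∎

Rescaling $\mu$, $\eta$, $\sqrt{v_{\min}}$ and $\sqrt{v_{\max}}$ by a common factor preserves the sign of $\mu b$ and the ratio $\mu^2/\sigma^2$. Except in Theorem 5, we therefore study the stationary model with $v_{\min}=1$ and $v_{\max}=\kappa^2$.

For a bounded scalar input history $\mathbf s=(s_0,s_{-1},\dots)$, write $w(\mathbf s)=1-v_1^{-1/2}$ for the resulting reduction of the stepsize. Also put

$$\psi(s)=1-\operatorname{Clip}\big(\beta_2+(1-\beta_2)s^2\big)^{-1/2},\qquad Q_D=\sum_{k\ge0}R_{k+D}R_k.$$

The function $\psi$ is positive for $|s|>1$. On $(1,\kappa)$ it is smooth, with $\psi'>0$.

**Lemma 3** (Rare spikes at one node). Suppose Assumption 3 holds and $n\ge2$. There are $M\in(1,\kappa)$ and $\varepsilon_0>0$, independent of $D$, with the following property. Fix a node $j$ and $\varepsilon\in[0,\varepsilon_0]$. Take $\mu=0$ and

$$\eta_t=M(B_t-p)e_j+\varepsilon\zeta_t,$$

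where the $B_t$ are Bernoulli$(p)$ and the $\zeta_{t,i}$ are uniform signs, all independent. As $p\to0$,

$$-\frac{nb}{p}=\tau_{j,\varepsilon}[R_D]_{jj}+\varepsilon^2\psi'(M)[Q_D]_{jj}+\rho^{D-1}\big(O(\varepsilon^3)+o(1)\big).\tag{5}$$

Here $0\le\tau_{j,\varepsilon}\le M$ and $\tau_{j,0}=M\psi(M)$. Both error terms are uniform in $D$.

*Proof.* See Appendix C-II. ∎

Bounds that are uniform over networks require spikes so frequent that their responses overlap. For the next lemma, let $A$ be circulant and fix a node $i$. For a pair $a=(k,j)$ with $k\ge0$, write

$$r_a=r_{k,j}=[R_k]_{ij},\qquad \hat r_a=r_{k+D,j},\qquad \mathbf r^a=(r_{k,j},r_{k-1,j},\dots,r_{0,j},0,\dots).$$

Then $\sum_a\hat r_a^2=E_D(A)$. A single spike of size $M$ at node $j$ and time $-k$ reduces the stepsize of node $i$ by $W_a=w(M\mathbf r^a)$.

**Lemma 4** (Overlapping spikes). Let $A$ be circulant and satisfy Assumption 3. Suppose that $\Gamma,M\ge1$ satisfy the following conditions.

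1. For every $\theta>0$ there is a set $\Lambda$ of at most $\Gamma/\theta$ pairs with $|\sum_{a\in\Lambda}r_a|\le\Gamma$ and $\sum_{a\notin\Lambda}r_a^2\le\Gamma\theta$.
2. $ME_D(A)\le\Gamma$ and $-\sum_a\hat r_aW_a\ge\sqrt{ME_D(A)}/\Gamma$.

Then $\Phi_D(A)\ge cE_D(A)$, where $c>0$ depends only on $\Gamma$ and $\beta_2$.

*Proof.* See Appendix C-III. ∎

We can now prove the two general results.

**Theorem 1.** Under Assumptions 1–3, for all $D,T\ge1$ and $\alpha\in(0,1]$,

$$\mathcal G(\alpha,T)\le\frac{(\kappa-1)^2}{4\kappa}E_D(A)\sigma^2+C\Big(\frac{f(x_1)-f^*}{\alpha T}+\alpha+\frac1T\Big),$$

where $C$ depends only on $L,G,\rho,\beta_1,v_{\min},v_{\max}$. Consequently, $\Phi_D(A)\le\frac{(\kappa-1)^2}{4\kappa}E_D(A)$.

*Proof.* Let $\bar h=(v_{\min}^{-1/2}+v_{\max}^{-1/2})/2$ and $\vartheta=(\kappa-1)/(\kappa+1)$. Every diagonal entry of $H_{t,i}$ is within $\vartheta\bar h$ of $\bar h$. Since $\bar y_t=0$, we have $\langle a_t,y_t\rangle=0$. The Cauchy–Schwarz and Young inequalities give

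$$
\begin{aligned}
\langle a_t,H_t(a_t+y_t)\rangle&\ge\bar h\Big(|a_t|^2-\vartheta|a_t|\sqrt{|a_t|^2+|y_t|^2}\Big)\\
&\ge\frac{\bar h}{2}\big((1-\vartheta^2)|a_t|^2-\vartheta^2|y_t|^2\big).
\end{aligned}
$$

Insert this into Lemma 1 and sum over $t$, using $\check x_1=x_1$. Since $\vartheta^2/(1-\vartheta^2)=(\kappa-1)^2/(4\kappa)$, adding the consensus error gives the first claim. The second follows with $\alpha=T^{-1/2}$ and $T\to\infty$. ∎

For $n=1$ we have $E_D(A)=0$, and Theorem 1 recovers the centralized rate $O(T^{-1/2})$ with a one-step delay. The next theorem shows that this never extends to two or more nodes.

**Theorem 2.** Let $n\ge2$ and let $A$ satisfy Assumption 3. There are $c,C>0$, depending only on $A$, $\beta_2$ and $\kappa$, such that

$$c\,\rho^{2D-2}\le\Phi_D(A)\le C\rho^{2D-2}\qquad\text{for all }D\ge1.$$

*Proof.* The upper bound follows from Theorem 1 and (3). For the lower bound we may assume $\rho^{D-1}>0$. All constants below are independent of $D$.

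On an eigenvector of $A$ with eigenvalue $\lambda\ne1$, the matrices $R_D$ and $Q_D$ act as

$$-(1-\lambda)\lambda^{D-1}\qquad\text{and}\qquad-\frac{(1-\lambda)\lambda^{D-1}}{1+\lambda},$$

respectively. Hence

$$
\begin{aligned}
-\operatorname{tr}R_D&=\sum_{q\ge2}(1-\lambda_q)\lambda_q^{D-1}\ge(1-\rho)\rho^{D-1}&&\text{for odd }D,\\
\operatorname{tr}(Q_D-R_D)&=\sum_{q\ge2}\frac{1-\lambda_q}{1+\lambda_q}\lambda_q^{D}\ge\frac{1-\rho}{2}\rho^{D}&&\text{for even }D.
\end{aligned}
$$

So there is $c_1>0$ such that, for each $D$, some node $j$ satisfies

$$|[R_D]_{jj}|+|[Q_D]_{jj}|\ge c_1\rho^{D-1}.\tag{6}$$

Apply Lemma 3 at this node twice, with $\varepsilon=0$ and with $\varepsilon=\varepsilon_1>0$. Suppose that both drifts satisfy $|nb/p|\le c_2\rho^{D-1}$. Then (5) gives first

$$|[R_D]_{jj}|\le C(c_2+o(1))\rho^{D-1},$$

and then

$$|[Q_D]_{jj}|\le C\Big(\varepsilon_1+\frac{c_2+o(1)}{\varepsilon_1^2}\Big)\rho^{D-1}.$$

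Choose $\varepsilon_1$ small, and then $c_2$ and $p$ small. These choices can be made uniformly in $j$ and $D$, and they contradict (6). Thus, for every $D$, one of $2n$ fixed noise laws has $|b|\ge c_3\rho^{D-1}$ at $\mu=0$.

By (4) and Lemma 5(a) of Appendix A, changing the slope from $0$ to $\mu$ changes $b$ by at most $|\mu|(1+\sup\|z_1\|)$. Choose $|\mu|=c_4\rho^{D-1}$ with $c_4$ small, and give $\mu$ the sign opposite to that of $b$. Then $\mu b<0$. The noise variances are bounded independently of $D$, so Lemma 2 completes the proof. ∎

**Corollary 1.** Under the conditions of Theorem 2, $\Phi_D(A)=0$ if and only if $A=J$ and $D\ge2$. If $A\ne J$, the least delay for which $\Phi_D(A)\le\epsilon$ is

$$\frac{\log(1/\epsilon)}{2\log(1/\rho)}+O(1)\qquad(\epsilon\to0).$$

*Proof.* We have $\rho=0$ exactly when $A=J$. Both claims then follow from Theorem 2. ∎

**Remark 3.** All nodes have the same cost in these examples. By Theorem 1 with $n=1$, each node would attain the rate $O(T^{-1/2})$ if it ran Algorithm 1 alone. When the nodes communicate, their average moves uphill indefinitely with high probability.

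**Remark 4.** The small noise $\varepsilon\zeta_t$ is needed only when $A$ has negative eigenvalues and $D$ is even. In that case the terms of $\operatorname{tr}R_D$ can cancel, and $Q_D$ detects the correlation that remains.

## V. Examples

The constants in Theorem 2 depend on the network. We now give two families for which the constants depend only on $\beta_2$ and $\kappa$. In this section, $\asymp$ and $\gtrsim$ hide only such constants.

### A. Lazy complete graphs

**Theorem 3.** Let $n\ge3$, $\lambda\in[0,1)$ and $A=\lambda I+(1-\lambda)J$. For every $D\ge1$,

$$\Phi_D(A)\asymp E_D(A)\asymp(1-\lambda)\lambda^{2D-2}.$$

Consequently, for every $n\ge3$, the supremum of $\Phi_D(A)$ over positive semidefinite $n\times n$ matrices satisfying Assumption 3 is of order $1/D$.

*Proof.* By Theorem 1, it suffices for the first claim to check the conditions of Lemma 4. For $k\ge1$ we have $R_k=-(1-\lambda)\lambda^{k-1}(I-J)$. Hence $\sum_a|r_a|\le3$, and condition 1 holds with $\Lambda=\{a:|r_a|>\theta\}$.

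Take $M=2/((1-\lambda)(1-1/n))$, so that $ME_D(A)=2\lambda^{2D-2}/(1+\lambda)$. For $j\ne i$ we have $|Mr_{k,j}|\le2/(n-1)\le1$, and Lemma 5(a) gives $W_{k,j}=0$.

If $\lambda^k\ge3/4$, then $|Mr_{k,i}|\ge3/2$, and Lemma 5(b) gives $W_{k,i}\ge\psi(3/2)$. The sum of $(1-\lambda)\lambda^k$ over these $k$ is at least $1/4$. Therefore

$$-\sum_a\hat r_aW_a=\Big(1-\frac1n\Big)\lambda^{D-1}\sum_{k\ge0}(1-\lambda)\lambda^kW_{k,i}\ge\frac{\psi(3/2)}{6}\lambda^{D-1}.$$

This proves condition 2.

For the last claim, $(1-\lambda)\lambda^{2D-2}\le1/(2D-1)$ on $[0,1]$. Thus $E_D(A)\le1/(2D-1)$ for every positive semidefinite $A$. The choice $\lambda=1-1/D$ gives $(1-\lambda)\lambda^{2D-2}\ge e^{-2}/D$. ∎

### B. Rings

The extremal weights above depend on $D$. Polynomial decay also occurs with standard weights.

**Theorem 4.** Let $A$ be the ring on $n\ge3$ nodes, with self-weight $1/2$ and edge weights $1/4$. For every $D\ge1$,

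$$\Phi_D(A)\asymp E_D(A)\asymp\min\{D,n^2\}^{-3/2}\rho^{2D-2},\qquad\rho=\cos^2(\pi/n).$$

In particular, $\Phi_D(A)\asymp D^{-3/2}$ for $D\le n^2$.

*Proof.* We check the conditions of Lemma 4 using Lemma 6 of Appendix A. Take $i=0$, label the nodes by integers $-n/2<j\le n/2$, and put $K=\min\{D,n^2\}$. Equations (3) and (7) give the stated order of $E_D(A)$. Also, $\rho^{n^2}$ is bounded below by a positive absolute constant.

For condition 1 with $\theta\le1$, let $N=\lceil\theta^{-1/3}\rceil$ and $\Lambda=\{(k,j):k<N^2,\ |j|<N\}$. This set has at most $2N^3$ elements. Its sum telescopes:

$$\sum_{a\in\Lambda}r_a=\sum_{|j|<N}[A^{N^2-1}]_{0j}\in[0,1].$$

By (9), $\sum_{a\notin\Lambda}r_a^2\lesssim N^{-3}$. For $\theta>1$, take $\Lambda$ empty.

For condition 2, it suffices to find $M\ge1$ with $M\asymp K^{3/2}$ and $-\sum_a\hat r_aW_a\gtrsim\rho^{D-1}$. Let $\delta\le1$ be a small constant, and let $K_0$ be a large constant chosen after $\delta$.

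Suppose first that $K\ge K_0$, and take $M=(\delta K)^{3/2}$. Let $\ell$ be given by Lemma 5(c) with $\varrho=1/2$. If $W_{k,j}\ne0$, then $|Mr_{k-l,j}|>1/2$ for some $l<\ell$. By (9), this forces $k+j^2\le\ell+C\delta K$. Our choice of $\delta$ and $K_0$ then ensures $k+2j^2\le c_0K$. So (8) gives

$$-\hat r_a\ge S_1(D)/2\qquad\text{whenever }W_a\ne0.$$

Next, (7) and (8) give $|Mr_{k,j}|\ge3/2$ whenever $1\le k\le c'M^{2/3}$ and $2j^2\le c_0k$, for a small absolute constant $c'$. For large $K_0$ there are $\gtrsim M$ such pairs, and each has $W_a\ge\psi(3/2)$. Therefore

$$-\sum_a\hat r_aW_a\gtrsim MS_1(D)\asymp\rho^{D-1}.$$

Now suppose that $K<K_0$. For $k\ge1$ we have $|r_{k,j}|\le S_1(1)=1/2$. Take $M=\min\{M_0,3/2\}$, with $M_0$ from Lemma 5(c) for $\varrho=3/4$. The only nonzero $W_a$ is then $W_{0,0}=\psi(M)$. Hence $-\sum_a\hat r_aW_a=\psi(M)S_1(D)\gtrsim\rho^{D-1}$. ∎

### C. A prescribed noise level

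In the preceding examples, the size of the noise is matched to the lower clipping threshold. The next result needs no such matching.

**Theorem 5.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $D\ge1$, and suppose that

$$K:=D+\frac{\log(2\kappa)}{1-\beta_2}\qquad\text{satisfies}\qquad\frac{v_{\min}}{c}\le\frac{\sigma^2}{K}\le c\,v_{\max}.$$

Let $A=\lambda I+(1-\lambda)J$ with $\lambda=1-1/(4K)$. Then there is a scalar problem satisfying Assumptions 1 and 2, with identical convex costs and noise variance $\sigma^2$, such that

$$\mathcal G(\alpha,T)\ge c\,\sigma^2/K\qquad\text{for all }\alpha\in(0,1]\text{ and }T\ge1.$$

*Proof.* See Appendix D. ∎

## VI. Conclusion

A delay reduces the variance term of adaptive gradient tracking. Under Assumptions 1–3, however, it removes that term only for a single node or for exact averaging with $D\ge2$. We found the exact order of the remaining floor as a function of the delay on each network, and uniformly on lazy complete graphs and lazy rings. It remains open whether $E_D(A)$ gives the uniform order on all vertex-transitive networks with positive semidefinite weights. We have also not determined the sharp dependence on $\beta_2$ and $\kappa$.

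## Appendix A: Auxiliary Lemmas

Put $\omega_l=(1-\beta_2)\beta_2^l$ and $\|\mathbf s\|_\omega^2=\sum_{l\ge0}\omega_ls_{-l}^2$.

**Lemma 5** (The stepsize map). Let $v_{\min}=1$.

- **(a)** We have $0\le w\le1$ and $|w(\mathbf s)-w(\tilde{\mathbf s})|\le\|\mathbf s-\tilde{\mathbf s}\|_\omega$. If all inputs have modulus at most $1$, then $w(\mathbf s)=0$.
- **(b)** We have $w(\mathbf s)\ge\psi(s_0)$, with equality if $v_0=1$.
- **(c)** Fix $\varrho\in(0,1)$, and call an input *quiet* if its modulus is at most $\varrho$. There are $\ell\ge1$ and $M_0\in(1,\kappa)$, depending only on $\varrho,\beta_2,\kappa$, with two properties. After $\ell$ consecutive quiet inputs, $v=1$. From $v=1$, an input of modulus at most $M_0$ followed by a quiet input leads back to $v=1$.

*Proof.* The number $\sqrt{v_{t+1}}$ is the projection onto $[1,\kappa]$ of the Euclidean norm of $(\sqrt{\beta_2v_t},\sqrt{1-\beta_2}\,s_t)$. Hence

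$$\big(\sqrt{v_{t+1}}-\sqrt{\tilde v_{t+1}}\big)^2\le\beta_2\big(\sqrt{v_t}-\sqrt{\tilde v_t}\big)^2+(1-\beta_2)(s_t-\tilde s_t)^2.$$

Iterate this inequality and use that $1/x$ is $1$-Lipschitz on $[1,\infty)$. If all inputs have modulus at most $1$, then $v\equiv1$ is the solution. This proves (a). Part (b) follows from $v_0\ge1$.

For (c), induction gives $v\le\max\{1,\varrho^2+\beta_2^\ell\kappa^2\}$ after $\ell$ quiet inputs. Choose $\ell$ so that this maximum is $1$. Choose $M_0\in(1,\kappa)$ with $\beta_2M_0^2+(1-\beta_2)\varrho^2\le1$. ∎

On the ring of Theorem 4, we index the eigenvalues by frequency: $\lambda_q=\cos^2(\pi q/n)$ for $-n/2<q\le n/2$. For $k\ge1$, put

$$K_k=\min\{k,n^2\},\qquad S_\nu(k)=\frac1n\sum_q(1-\lambda_q)^\nu\lambda_q^{k-1}.$$

**Lemma 6** (The response on a ring). The following hold for $-n/2<j\le n/2$, with absolute constants, including some $c_0\in(0,1/4]$:

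$$S_\nu(k)\asymp K_k^{-\nu-1/2}\rho^{k-1}\qquad(k\ge1,\ \nu=1,2),\tag{7}$$

$$-r_{k+l,j}\ge S_1(k)/2\qquad(k\ge1,\ l\ge0,\ l+2j^2\le c_0K_k),\tag{8}$$

$$|r_{k,j}|\lesssim(1+k+j^2)^{-3/2}\qquad(k\ge0).\tag{9}$$

*Proof.* We have $1-\lambda_q\asymp q^2/n^2$. Since $\tan x\ge x$ on $[0,\pi/2)$, we also have $\lambda_q\le\rho\,e^{-\pi^2(q^2-1)/n^2}$ for $q\ne0$. Together with $(q^2-1)(k-1)\ge q^2K_k-2n^2$, this gives

$$S_\nu(k)\lesssim\frac{\rho^{k-1}}{n}\sum_{q\ge1}(q/n)^{2\nu}e^{-\pi^2q^2K_k/n^2}\lesssim K_k^{-\nu-1/2}\rho^{k-1}.$$

For the reverse inequality, keep the term $q=1$ if $k\ge n^2/16$. Otherwise, keep the terms $1\le q\le n/(4\sqrt k)$, for which $\lambda_q^{k-1}\ge1/3$. This proves (7).

For $k\ge1$, Fourier inversion gives

$$-r_{k,j}=\frac1n\sum_q(1-\lambda_q)\lambda_q^{k-1}\cos(2\pi qj/n).$$

Using $|\sin jx|\le|j||\sin x|$, we obtain $1-\lambda_q^l\cos(2\pi qj/n)\le(l+2j^2)(1-\lambda_q)$. Thus $-r_{k+l,j}\ge S_1(k)-(l+2j^2)S_2(k)$, and (8) follows from (7).

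The case $k=0$ of (9) is immediate. For $k\ge1$, (7) and $\rho\le e^{-\pi^2/n^2}$ give $|r_{k,j}|\le S_1(k)\lesssim k^{-3/2}$. This covers $j^2\le k$.

For $j^2>k$, consider the same walk on $\mathbb Z$. Its transition probabilities satisfy

$$P_k(j)=4^{-k}\binom{2k}{k+j}\le k^{-1/2}e^{-j^2/(2k)},\qquad P_k(j)-P_{k-1}(j)=P_k(j)\frac{2j^2-k}{k(2k-1)}.$$

So $|P_k(j)-P_{k-1}(j)|\lesssim|j|^{-3}$ when $j^2>k$. Summing over all integers congruent to $j$ modulo $n$ gives $|r_{k,j}|\lesssim|j|^{-3}$. ∎

## Appendix B: Proof of Lemma 1

Since $D\ge1$ and $\mathbf 1^\top R_k=0$ for $k\ge1$, we have $\bar y_t=0$. The noises are martingale differences in time and are conditionally independent across nodes. They are therefore pairwise orthogonal, and (3) gives $\mathbb E|y_t|^2\le E_D(A)\sigma^2$.

In the rest of the proof, $O(\cdot)$ hides only the parameters listed in the lemma. By (2), $|s_t|\le G(1+2/(1-\rho))$, and hence $|m_t|=O(1)$. The update of $x$ then gives

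$$|(I-J)x_t|=O(\alpha),\qquad\|\bar x_{t+1}-\bar x_t\|=O(\alpha),\qquad\|\check x_t-\bar x_t\|=O(\alpha).$$

The first of these is the consensus bound. From (1), $\check x_{t+1}-\check x_t=-\frac\alpha n\sum_iH_{t,i}s_{t,i}$. Smoothness yields

$$f(\check x_{t+1})\le f(\check x_t)-\alpha\langle a_t,H_ts_t\rangle+O(\alpha^2).\tag{10}$$

Let $G_t$ stack the vectors $\nabla f_i(\bar x_t)$. Then $|g_{t-k}-G_t-\eta_{t-k}|=O(\alpha(k+1))$. Also $\sum_{k<t}R_k=A^{t-1}$ and $JG_t=a_t$. Substituting into (2) gives

$$s_t=a_t+y_t+\sum_{k<\min\{D,t\}}R_k\eta_{t-k}+O(\alpha+\rho^{t-1}).\tag{11}$$

For $k<\min\{D,t\}$, both $H_t$ and $a_{t-k}$ are determined before the samples of time $t-k$ are drawn. Therefore

$$\mathbb E\langle a_t,H_tR_k\eta_{t-k}\rangle=\mathbb E\langle a_t-a_{t-k},H_tR_k\eta_{t-k}\rangle=O(\alpha k\|R_k\|).$$

These terms sum to $O(\alpha)$, uniformly in $D$. Inserting (11) into (10) and taking expectations proves the lemma. ∎

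## Appendix C: Proofs of Lemmas 2–4

### I. Proof of Lemma 2

Changing the signs of $\mu$ and $\eta$ changes the sign of $b$. We may thus assume $\mu>0>b$. Give every node the Huber cost

$$f(x)=\begin{cases}\mu x^2/2,&|x|\le1,\\ \mu(|x|-1/2),&|x|>1,\end{cases}$$

with stochastic gradient $f'(x)+\eta_{t,i}$. Assumptions 1 and 2 hold.

Consider an auxiliary run of (1) in which $g_t=\mu\mathbf 1+\eta_t$ for all $t$. Its variables $s$, $v$ and $m$ are uniformly bounded, and they do not depend on $\alpha$ or $x_1$. By (2), its tracker differs from the stationary tracker by a quantity that tends to zero. By contraction, the same is true of $v$.

The stationary model is a shift-equivariant function of an i.i.d. sequence. The ergodic theorem therefore gives $\frac1{nT}\sum_{t\le T}\sum_iH_{t,i}s_{t,i}\to b$ almost surely. Summing the momentum recursion then gives

$$\frac1T\sum_{t\le T}\bar m_{t+1}\to b<0\qquad\text{almost surely}.$$

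Hence $Y=\sup_{T\ge0}\sum_{t\le T}\bar m_{t+1}$ is almost surely finite. For $\alpha\le1$ we have $\bar x_t\ge x_1-Y$, and $|x_{t,i}-\bar x_t|\le C_1$ for a deterministic constant $C_1$.

Choose $x_1$ so that $\mathbb P(Y+C_1\le x_1-1)\ge1-\delta$. On this event, all auxiliary iterates lie in $[1,\infty)$, where $f'=\mu$. By induction, the actual run coincides with the auxiliary run. Thus $f'(\bar x_t)=\mu$ for all $t$, and $\bar x_t\to\infty$.

It follows that $\mathcal G(\alpha,T)\ge(1-\delta)\mu^2$ for all $\alpha\le1$ and all $T$. Letting $\delta\to0$ gives the bound on $\Phi_D(A)$. ∎

### II. Proof of Lemma 3

The graph is connected and the diagonal of $A$ is positive. So for $k\ge1$, each row of $A^k$ has a positive diagonal entry and another positive entry. It follows that every entry of $R_k$, $k\ge1$, has modulus less than $1$. Since $R_k\to0$,

$$r_*:=\max_{k\ge1,\ i,j}|[R_k]_{ij}|<1.$$

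Fix $\varrho\in(r_*,1)$ and take $\ell$ and $M_0$ from Lemma 5(c). Choose $M\in(1,M_0)$ with $Mr_*<\varrho$, and put

$$\delta_0=\min\{\varrho-Mr_*,\ M_0-M,\ M-1\}.$$

Choose $\varepsilon_0$ so that the noise $\varepsilon\zeta$ always contributes at most $\delta_0/2$ to each tracker entry.

Let $\mathbf w=(1-h_i)_{i\le n}$ and $Z=\mathbb E[z_1\mathbf w^\top]$. The matrix $Z$ does not depend on $D$, and (4) gives $-nb=\operatorname{tr}(A^{D-1}Z)$. Write $Y=\sum_{k\ge0}R_k\zeta_{-k}$ and $z^\zeta=\sum_{k\ge0}R_{k+1}\zeta_{-k}$. We claim that

$$\frac Zp\longrightarrow\mathbb E\big[\psi(M+\varepsilon Y_j)(MR_1e_j+\varepsilon z^\zeta)\big]e_j^\top\qquad(p\to0).\tag{12}$$

Fix $\delta\in(0,\delta_0/2)$. Choose $N>2\ell$ so large that spikes at times $t\le-N$, whatever their pattern, contribute at most $\delta/2$ in norm to $z_1$ and to each of $s_0,\dots,s_{-2\ell+1}$. For small $p$, the centering term $-Mpe_j$ also contributes at most $\delta/2$.

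Suppose that the window $(-N,0]$ contains at most one spike. Then each of the last $2\ell$ inputs of every node is quiet, except possibly the input of node $j$ at the time of that spike. That input lies in $(1,M_0)$. Lemma 5 gives two cases.

- If there is no spike at time $0$, then $\mathbf w=0$.
- If the spike is at time $0$, then $\mathbf w=(\psi(M+\varepsilon Y_j)+O(\delta))e_j$ and $z_1=MR_1e_j+\varepsilon z^\zeta+O(\delta)$.

The second case has probability $p(1-p)^{N-1}$. Two or more spikes occur in the window with probability at most $N^2p^2$, and $z_1\mathbf w^\top$ is bounded. Letting $p\to0$ and then $\delta\to0$ proves (12).

Since $\mathbb Ez^\zeta=0$, Taylor's theorem gives

$$\varepsilon\,\mathbb E[\psi(M+\varepsilon Y_j)z^\zeta]=\varepsilon^2\psi'(M)\sum_{k\ge0}R_{k+1}R_ke_j+O(\varepsilon^3).$$

This remainder and the columns of the error in (12) are orthogonal to $\mathbf 1$. Multiplication by $A^{D-1}$ therefore multiplies their norms by at most $\rho^{D-1}$. Taking the trace gives (5), with $\tau_{j,\varepsilon}=M\,\mathbb E\psi(M+\varepsilon Y_j)$. ∎

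### III. Proof of Lemma 4

Write $E=E_D(A)$, and assume $E>0$. The constants $C$ and $C_1$ below depend only on $\Gamma$ and $\beta_2$. For a small $u\in(0,1/2]$, take

$$p=\frac uM,\qquad\eta_{t,j}=M(B_{t,j}-p),\qquad\mu=-\frac{u\sqrt{ME}}{8\Gamma},$$

where the $B_{t,j}$ are independent Bernoulli$(p)$ variables. Then $|\mu|\le u$, and the noise variance is at most $uM$. For $a=(k,j)$, write $B_a=B_{-k,j}$.

We first show that the input history $\mathbf s$ of node $i$ is usually small. Each $s_{-l,i}-\mu$ has the law of $y=M\sum_ar_a(B_a-p)$. Apply condition 1 with $\theta=1/(M\sqrt{\omega_l})$, and separate the event that $\Lambda$ contains a spike. This gives

$$\mathbb E\min\{1,\omega_ly^2\}\le\frac{p\Gamma}{\theta}+\omega_lM^2\big(p^2\Gamma^2+p\Gamma\theta\big)\le3\Gamma^2u\sqrt{\omega_l}.$$

Sum over $l$ and apply Jensen's inequality. Since $\sum_l\sqrt{\omega_l}<\infty$ and $|\mu|\le u$, we obtain

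$$2\,\mathbb E\min\{1,\|\mathbf s\|_\omega\}\le\varepsilon:=C_1\sqrt u.\tag{13}$$

Next we compare the average effect of a spike with its effect in isolation. Put

$$I_a=\mathbb E[w(\mathbf s)\mid B_a=1]-\mathbb E[w(\mathbf s)\mid B_a=0].$$

Changing $B_a$ from $0$ to $1$ adds $M\mathbf r^a$ to the history. Hence

$$I_a-W_a=\mathbb E\big[w(\mathbf s+M\mathbf r^a)-w(M\mathbf r^a)-w(\mathbf s)\,\big|\,B_a=0\big].$$

By Lemma 5(a), (13) and $\mathbb P(B_a=0)\ge1/2$, this has modulus at most $2\varepsilon$. Lemma 5(a) also bounds both $|I_a|$ and $W_a$ by $M\|\mathbf r^a\|_\omega$. Therefore

$$\sum_a(I_a-W_a)^2\le4\sum_l\sum_a\min\{\varepsilon^2,\omega_lM^2r_a^2\}\le8\Gamma\varepsilon M\sum_l\sqrt{\omega_l}\le CM\sqrt u.$$

The middle inequality uses condition 1 with $\theta=\varepsilon/(M\sqrt{\omega_l})$.

All nodes contribute equally to (4), and $\mathbb E[w(\mathbf s)(B_a-p)]=p(1-p)I_a$. Condition 2 and the Cauchy–Schwarz inequality now give

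$$b=\mu\,\mathbb Eh_i-u(1-p)\sum_a\hat r_aI_a\ge-|\mu|+u(1-p)\sqrt{ME}\Big(\frac1\Gamma-Cu^{1/4}\Big).$$

Fix $u$ so that $Cu^{1/4}\le1/(2\Gamma)$. Then $b\ge|\mu|>0$, so $\mu b<0$. Lemma 2 yields

$$\Phi_D(A)\ge\frac{\mu^2}{uM}=\frac{u}{64\Gamma^2}E.\qquad∎$$

## Appendix D: Proof of Theorem 5

Put $\gamma=1-\lambda=1/(4K)$ and $p=\chi\gamma$, where $\chi\le1/5$ is a small absolute constant. Define $M$ by $M^2p(1-p)=\sigma^2$, and take

$$\eta_{t,j}=-M(B_{t,j}-p),\qquad u=pM,\qquad\mu=u/4,$$

with independent Bernoulli$(p)$ variables $B_{t,j}$. Then $\chi\sigma^2/(4K)\le u^2\le\chi\sigma^2/(2K)$. Once $\chi$ is fixed, a small enough $c$ ensures that $v_{\min}\le u^2$ and makes $u/\sqrt{v_{\max}}$ as small as we wish. By Lemma 2 with $\delta=1/2$, it suffices to prove $b<0$.

Define

$$U_{t,j}=\gamma M\sum_{k\ge1}\lambda^{k-1}B_{t-k,j}\in[0,M].$$

These variables are independent across nodes. They have mean $u$ and variance at most $u^2/\chi$. Fix a node and drop its index. Then

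$$z_t=U_t-\bar U_t,\qquad s_t=\mu+u-MB_t+z_t,\qquad b=\mathbb E[hX],$$

where $X=\mu+\lambda^{D-1}z_1$. Note that $\lambda^D\ge3/4$ and $\mathbb EX^2\le4u^2/\chi$. We estimate the contributions of the negative and positive parts $X_-$ and $X_+$ separately.

*The negative part.* Let $\ell=\lceil2\log\kappa/(1-\beta_2)\rceil$, so that $\ell\le2K$ and $\beta_2^\ell v_{\max}\le v_{\min}$. Define the events

$$\Omega_1=\{U_{1-\ell}\le u/8,\ B_{1-\ell}=\dots=B_0=0\},\qquad\Omega_2=\Omega_1\cap\{\bar U_1\ge7u/8\}.$$

The terms of $U_t$ with $k>\lceil\gamma^{-1}\log(1/\chi)\rceil$ have total mean at most $\chi u$. Apply Markov's inequality to those terms, a union bound to the more recent spikes, and Chebyshev's inequality to $\bar U_1$. This gives

$$\mathbb P(\Omega_2^c)\le\chi\big(10+\log(1/\chi)\big)+\frac{64}{\chi n}.$$

Choose $\chi$, and then $n_0$, so that the right-hand side is at most $2^{-16}$. In particular, $\chi n\ge4$.

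Iterating $v_{t+1}-v_{\min}\le\beta_2(v_t-v_{\min})+(1-\beta_2)s_t^2$ gives

$$v_1\le2v_{\min}+\sum_{l<\ell}\omega_ls_{-l}^2.$$

On $\Omega_1$ we have $|s_{-l}|\le3u/8+|\bar U_{-l}-u|$ for $l<\ell$. Thus $\mathbb E[v_1;\Omega_1]\le3u^2$, and so $\mathbb P(\Omega_1\cap\{v_1>16u^2\})\le3/16$. On $\Omega_2$ we have $z_1\le-3u/4$, and hence $X\le-u/4$. With probability at least $1/2$, therefore, both $h\ge1/(4u)$ and $X\le-u/4$ hold. This proves

$$\mathbb E[hX_-]\ge1/32.\tag{14}$$

*The positive part.* Let $\tilde s=\min\{|s_0|,\sqrt{v_{\max}}\}$. Then $v_1\ge\beta_2v_0+(1-\beta_2)\tilde s^2$. By stationarity and Jensen's inequality, $\mathbb E[v_0/v_1]\ge\exp\mathbb E\log(v_0/v_1)=1$. Dividing by $v_1$ and taking expectations gives

$$\mathbb E[h^2\tilde s^2]\le1.\tag{15}$$

On the event $\{U_0\le M/2\}$ we have $X_+\le4|s_0|$, by the following two cases.

- If $B_0=0$, then $z_1\le\lambda z_0$, and so $X\le\lambda^D(u+z_0)\le\lambda^Ds_0$.
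- If $B_0=1$, then $s_0\le5u/4-M/2\le-M/4$, while $X\le\mu+U_1\le M$.

On this event, it follows that $X_+\le4\tilde s\,(1+X_+/\sqrt{v_{\max}})$. Since $X_+=0$ on $\Omega_2$, (15) and the Cauchy–Schwarz inequality give

$$\mathbb E[hX_+;U_0\le M/2]\le4\sqrt{\mathbb P(\Omega_2^c)}+4\sqrt{\frac{\mathbb EX^2}{v_{\max}}}\le\frac1{64}+\frac{8u}{\sqrt{\chi v_{\max}}}.\tag{16}$$

For the remaining event, $\mathbb E\exp(U_0/(\gamma M))\le e^{(e-1)\chi}\le2$, and hence $\mathbb P(U_0>M/2)\le2e^{-2K}$. We always have $X\le2M=8Ku/\chi$ and $h\le\kappa/\sqrt{v_{\max}}$. Since $\kappa\le e^K/2$ and $Ke^{-K}\le1/2$,

$$\mathbb E[hX_+;U_0>M/2]\le\frac{4u}{\chi\sqrt{v_{\max}}}.\tag{17}$$

Combining (14), (16) and (17) gives

$$b\le-\frac1{64}+\Big(\frac8{\sqrt\chi}+\frac4\chi\Big)\frac{u}{\sqrt{v_{\max}}}.$$

The right-hand side is negative when $c$ is small enough. ∎
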